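# Tropical Factorization of Wide Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A layer of $k$ rectified linear units with positive output weights is a tropical product of $k$ binomials, and its polytope is a zonotope. We ask whether factors with a few more monomials describe a wide layer more economically. Sums of $k$ segments are known to approximate the Euclidean ball in $\mathbb R^{d+1}$ with optimal error of order $k^{-1/2-3/(2d)}$. We show that Minkowski sums of $k$ simplices achieve error $k^{-2+o(1)}$ in every dimension, for the ball and for every zonoid with a smooth positive generating density. The exponent $2$ is optimal. Triangles do no better than segments, tetrahedra do better for every $d\ge2$, and each further vertex lowers the dimension in our bound by one. Conversely, the exponent $2$ requires the number of vertices per summand to grow linearly with $d$.

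## 1. Introduction

Zhang, Naitzat and Lim (2018) identified ReLU networks with tropical rational maps and singled out zonotopes as their building blocks; see also Charisopoulos and Maragos (2018). In this dictionary a neuron is a tropical binomial, its polytope is a segment, and adding neurons is Minkowski addition. Compressing a wide layer thus amounts to approximating a sum of many segments by a sum of few (Bach, 2017; Misiakos et al., 2022).

That problem is completely solved. In $\mathbb R^{d+1}$, error $\varepsilon$ requires on the order of $\varepsilon^{-2d/(d+3)}$ segments, even when the target is the Euclidean ball (Bourgain and Lindenstrauss, 1988; Bourgain et al., 1989; Matoušek, 1996; Siegel, 2025). A single unstructured polytope needs on the order of $\varepsilon^{-d/2}$ vertices (Dudley, 1974; Bronshtein and Ivanov, 1975). For sums of other small polytopes, earlier work counts their vertices (Gritzmann and Sturmfels, 1993; Montúfar et al., 2022) or asks which bodies they can approximate at all (Shephard, 1964; see also Bakaev and Yehudayoff, 2026). We know of no earlier result in which they improve the rate for the ball. Projections of polyhedra do improve it (Ben-Tal and Nemirovski, 2001), but they do not describe a single layer.

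Our starting point is that tropical factorization in several variables is not unique: a product of binomials may also be a product of larger factors. The purpose of this article is to find out whether this freedom saves factors. We will prove the following.

> *In every fixed dimension, the Euclidean ball is within distance $\varepsilon$ of a Minkowski sum of $\varepsilon^{-1/2-o(1)}$ simplices.*

The exponent is the same as for a polygon approximating a disc, and so cannot be improved. In $\mathbb R^3$ it replaces $\varepsilon^{-4/5}$ segments by $\varepsilon^{-1/2-o(1)}$ tetrahedra. In high dimension, the number of summands falls to nearly its fourth root.

Sections 2 and 3 fix notation and pose the question. Section 4 constructs the families of simplices that we use, and Section 5 gives upper and lower bounds for factors of every size. The proofs are collected in the supplement.

## 2. Tropical products

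We write $a\oplus b=\max\{a,b\}$, $a\odot b=a+b$, $a\oslash b=a-b$ and $a_+=a\oplus0$. A tropical polynomial with $r$ monomials and its polytope are

$$f(x)=\max_{i\le r}\,(a_i\cdot x+b_i),\qquad \mathcal P(f)=\operatorname{Conv}\{(a_i,b_i)\}\subseteq\mathbb R^{d+1}.$$

We allow real exponents $a_i\in\mathbb R^d$. Exponents in $\mathbb N^d$ are recovered by rational approximation, clearing denominators and multiplying by a monomial.

The *support function* of a compact convex set $K$ is $h_K(z)=\max_{p\in K}\langle p,z\rangle$. We have

$$f(x)=h_{\mathcal P(f)}(x,1),\qquad \mathcal P(f\odot g)=\mathcal P(f)+\mathcal P(g),\qquad h_{K+L}=h_K+h_L .$$

The Hausdorff distance is $d_H(K,L)=\max_{|z|=1}|h_K(z)-h_L(z)|$.

**Definition 2.1.** A *$(k,r)$-product* is a tropical product of at most $k$ tropical polynomials with at most $r$ monomials each. For a compact convex set $K\subseteq\mathbb R^{d+1}$, let

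$$\varepsilon_r(K,k)=\inf\, d_H(K,\;P_1+\dots+P_k),$$

where the $P_i$ range over polytopes with at most $r$ vertices.

A $(k,r)$-product is a layer of $k$ maxout units of rank $r$ with positive output weights (Goodfellow et al., 2013). For fixed $d$ and $r$ it has $O(k)$ parameters. When $r=2$ it is a ReLU layer, up to an affine term.

## 3. Zonoids and wide neural networks

An infinitely wide ReLU layer has the form $\nu(x)=h(x,1)$, where

$$h(z)=\int_{S^d}\langle u,z\rangle_+\,\rho(du). \tag{1}$$

If the measure $\rho$ is nonnegative, then $h$ is the support function of a limit of zonotopes, called a *zonoid*.

**Definition 3.1.** A zonoid is *regular* if it is given by (1) with a strictly positive $C^\infty$ density $\rho$.

The unit ball $B\subseteq\mathbb R^{d+1}$ is regular. It has constant density and corresponds to $\nu(x)=\sqrt{1+|x|^2}$. The following known result is our benchmark.

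**Theorem 3.1** (Bourgain–Lindenstrauss–Milman, Matoušek, Siegel). *Every zonoid $Z\subseteq\mathbb R^{d+1}$ satisfies $\varepsilon_2(Z,k)=O(k^{-1/2-3/(2d)})$. For $Z=B$ this order is exact.*

By the Gritzmann–Sturmfels theorem, a generic sum of $k$ segments has on the order of $k^d$ vertices. That many well-placed vertices would give error $k^{-2}$. So for $d\ge2$ a zonotope has enough vertices but cannot place them well.

**Question.** Are binomials the most economical factors for a wide layer? That is, for fixed $r$, can $\varepsilon_r(B,k)$ decay at a higher order than $\varepsilon_2(B,k)$?

Two elementary observations limit the possible answers.

**Proposition 3.2.**

1. *$\varepsilon_r(B,k)\ge(kr)^{-2}$ for all $r\ge2$.*
2. *$\varepsilon_3(B,k)\ge\varepsilon_2(B,3k)$.*

Thus trinomials do not improve the order, and no fixed $r$ can beat $k^{-2}$.

## 4. Simplices as building blocks of zonoids

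The idea behind the construction is as follows. The support function of a segment bends along a whole hyperplane through the origin, and such a hyperplane can only move by pivoting. The support function of a full-dimensional simplex bends along pointed cones, its *walls*, and these can all be lifted at once. Averaging over this one motion smooths the dependence on many other parameters, which may then be sampled very coarsely. The difficulty is that walls have boundaries. We will arrange for their contributions to cancel.

### 4.1. Walls of a simplex

Fix $q\ge1$. Write points of $\mathbb R^{q+1}$ as $z=(y,\tau)$, and regard the last coordinate as vertical.

Let $\mathcal U$ be the open set of tuples $n=(n_0,\dots,n_{q+1})$, with $n_i=(m_i,s_i)\in\mathbb R^q\times\mathbb R$, such that:

- (a) $\{p:\langle n_i,p\rangle\le1\text{ for all }i\}$ is a simplex;
- (b) any $q$ of the vectors $m_i$ are linearly independent.

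Condition (b) says that no edge of the simplex is horizontal. Let $T(n)$ be the translate of the simplex whose lowest vertex is the origin.

Throughout, $I$ ranges over the $q$-element subsets of $\{0,\dots,q+1\}$, and $m_I=(m_i)_{i\in I}$. The facets indexed by $I$ meet in an edge. Its upward vector is

$$E_I=c_I\,(-u_I,1),\qquad c_I>0,\qquad u_I\cdot m_i=s_i\quad(i\in I).$$

Both $c_I$ and $u_I$ are smooth functions on $\mathcal U$. We call $y$ *generic for $m$* if it does not lie in the span of any $q-1$ of the $m_i$.

**Lemma 4.1.** *If $n\in\mathcal U$ and $y$ is generic for $m$, then*

$$h_{T(n)}(y,\tau)=\sum_I\mathbf 1[\,y\in\operatorname{cone}(m_I)\,]\;c_I\,(\tau-u_I\cdot y)_+ . \tag{2}$$

So a simplex is a sum of ReLUs, each switched on over a cone that depends only on $m$.

### 4.2. Refactoring a zonotope

A standard example of nonunique tropical factorization writes a hexagon as a sum of three segments and as a sum of two triangles (Speyer and Sturmfels, 2009). It is the case $j=2$ of Kac's formula for the maximum of a random walk (Kac, 1954; Spitzer, 1956):

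$$\sum_{\pi\in S_j}\ \max_{0\le i\le j}\,\bigl(z_{\pi(1)}+\dots+z_{\pi(i)}\bigr)=\sum_{\emptyset\ne A\subseteq\{1,\dots,j\}}(|A|-1)!\,(j-|A|)!\,\Bigl(\sum_{i\in A}z_i\Bigr)_+ .$$

In terms of polytopes, the Minkowski sum of the $j!$ simplices in the standard triangulation of the cube is a zonotope. We need a version that records how the boundaries of the walls cancel. A function of several vectors is *alternating* if it changes sign whenever two of them are exchanged.

**Proposition 4.2** (Cancellation of boundaries). *There is a nonzero function $\omega\ge0$ in $C_c^\infty(\mathcal U)$ such that, for every $z$ and every bounded alternating Borel function $b$ on $(\mathbb R^q)^{q-1}$,*

$$\int\omega(n)\sum_I\sum_{l\in I}b(m_{I\setminus l})\,\operatorname{sgn}\det(m_{I\setminus l},m_l)\,\langle E_I,z\rangle_+\;dn=0. \tag{3}$$

For $q=1$, the function $b$ is just a constant.

### 4.3. Rounding the normals

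For a function on $\mathbb R^N$, denote the Riemann sum $\delta^N\sum_{x\in\delta\mathbb Z^N}F(x)$ by $\int F\,d_\delta x$. The terms of (2) are discontinuous in $m$. Nevertheless, restricting $m$ to a grid costs less than any power of the mesh.

**Proposition 4.3** (Rounding). *After multiplying $\omega$ by a positive constant, the following hold.*

1. *There is a compactly supported probability measure $\kappa$ on $\mathbb R^q$ such that*
$$H(z):=\int\omega(n)\,h_{T(n)}(z)\,dn=\int(\tau-u\cdot y)_+\,\kappa(du).$$
2. *For every $R$ there is a constant $C_R$ such that, for all $z$ and all $0<\delta\le1$,*
$$\Bigl|H(z)-\iint\omega(m,s)\,h_{T(m,s)}(z)\,ds\,d_\delta m\Bigr|\le C_R\,\delta^R|z| .$$

## 5. Tropical factorization of neural networks

We now answer the question of Section 3. Section 5.1 shows what larger factors achieve, and Section 5.2 shows that their size must grow with the dimension.

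### 5.1. Approximation by sums of simplices

**Theorem 5.1** (Tropical factorization of zonoids). *Let $Z\subseteq\mathbb R^{d+1}$ be a regular zonoid, let $3\le r\le d+2$, and put $e=d+3-r$. For every $\eta>0$,*

$$\varepsilon_r(Z,k)=O\bigl(k^{-\frac12-\frac3{2e}+\eta}\bigr).$$

*The summands may be taken to be simplices with $r$ vertices. In particular, $\varepsilon_{d+2}(Z,k)=O(k^{-2+\eta})$.*

Apart from $\eta$, this is the rate of Theorem 3.1 with $d$ replaced by $e$. The proof uses Section 4 to reduce $Z$ to a small number of $e$-parameter families of simplices. It then samples each family by the method of Bourgain and Lindenstrauss (1988).

Combining Theorems 3.1 and 5.1 with Proposition 3.2 gives the following.

**Corollary 5.2.** *Fix $d\ge2$ and $r\ge2$. Then $\varepsilon_r(B,k)=o(\varepsilon_2(B,k))$ if and only if $r\ge4$. If $r\ge d+2$, then $\varepsilon_r(B,k)=k^{-2+o(1)}$.*

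For $d=2$ this determines every exponent: it is $5/4$ for $r\le3$ and $2$ for $r\ge4$.

### 5.2. Limitations of small factors

The next result extends the spherical-harmonic lower bound of Bourgain et al. (1989) from segments to summands of any lower dimension.

**Theorem 5.3.** *Let $1\le j\le d$. Let $h_1,\dots,h_k$ be even, continuous, positively homogeneous functions on $\mathbb R^{d+1}$, each depending only on the orthogonal projection onto some $j$-dimensional subspace. Then*

$$\max_{S^d}\Bigl|1-\sum_ih_i\Bigr|\ge c_d\,k^{-\frac{d+3}{2(d+1-j)}},\qquad c_d>0 .$$

*Consequently, $\varepsilon_r(B,k)\ge c_d\,k^{-(d+3)/(2(d+2-r))}$ for $2\le r\le d+1$.*

Hence the exponent $2$ requires $r\ge(3d+5)/4$. The table gives the number of factors needed to approximate $B$ within $\varepsilon$, up to constants depending on $d$ and $r$.

| Monomials per factor | Necessary | Sufficient |
|---|---|---|
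| $r=2,3$ | $\varepsilon^{-2d/(d+3)}$ | $\varepsilon^{-2d/(d+3)}$ |
| $4\le r\le d+1$ | $\varepsilon^{-1/2}+\varepsilon^{-2(e-1)/(d+3)}$ | $\varepsilon^{-2e/(e+3)-o(1)}$ |
| $r\ge d+2$ | $\varepsilon^{-1/2}$ | $\varepsilon^{-1/2-o(1)}$ |

For networks, the separation persists when output weights of both signs are allowed.

**Corollary 5.4.**

1. *Let $\nu$ be given by (1) with a $C^\infty$ density of arbitrary sign, and let $\eta>0$. There are $(k,d+2)$-products $f$ and $g$ such that*
$$|\nu(x)-(f\oslash g)(x)|\le C\,k^{-2+\eta}\sqrt{1+|x|^2}\qquad\text{for all }x\in\mathbb R^d,$$
*with $C$ independent of $k$. If the density is positive, one may take $g=0$.*
2. *If a ReLU network with one hidden layer of width $k$ and arbitrary real weights approximates $\sqrt{1+|x|^2}$ on $\mathbb R^d$ with relative error $\varepsilon$, then $\varepsilon\ge c_d\,k^{-1/2-3/(2d)}$.*

These statements concern all of $\mathbb R^d$. On a bounded set of inputs, binomials already approximate some smooth targets, such as $|x|^2$, at the rate $k^{-2}$.

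## 6. Conclusion

Although a zonoid is by definition a limit of sums of segments, segments are not the cheapest way to build even the ball. With $d+2$ monomials per factor, the order of approximation of a regular zonoid no longer depends on the dimension.

Our results are asymptotic, and we have made no attempt to control the constants. We have not removed the factor $k^{o(1)}$, and our bounds do not match for $4\le r\le d+1$. We also do not know whether sums of small polytopes reach the exponent $2$ for smooth convex bodies that are not zonoids.

---

# Supplementary Material

## A. Two quadrature estimates

The first estimate is standard. Let $F\in C^\infty(\mathbb R^N)$ be supported in a fixed ball, and let $R>N$ be an integer. Poisson summation and $R$ integrations by parts give

$$\Bigl|\int F\,d_\delta x-\int F\,dx\Bigr|\le C\,\delta^R\max_{|\alpha|=R}\|\partial^\alpha F\|_\infty . \tag{4}$$

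The second is the sampling argument of Bourgain and Lindenstrauss (1988), adapted to several weights at once.

**Lemma A.1.** *Let $w\ge0$ be continuous with compact support $X\subseteq[-A,A]^e$. Let $c_1,\dots,c_p$ be continuous on $X$, and suppose that $w\le A$ and $|c_i|\le A$. For every $N\ge2$ there is a nonnegative measure $\hat w$, supported on at most $CN$ points of $X$, such that*

$$\Bigl|\int c_i\,L_+\,w\,d\xi-\int c_i\,L_+\,d\hat w\Bigr|\le C\,N^{-\frac12-\frac3{2e}}\sqrt{\log N}$$

*for all $i$ and all affine functions $L$ with coefficients in $[-1,1]$. The constant $C$ depends only on $e$, $p$ and $A$.*

*Proof.* Partition $X$ by a grid of $O(N)$ cubes of side $N^{-1/e}$. Each cube has mass $O(1/N)$. The functions $c_iL_+$ are equicontinuous. So, at a cost of $N^{-2}$, we may replace $w\,d\xi$ by a finitely supported measure on $X$ with the same mass in each cube.

Within one cube, consider all nonnegative weights on the same atoms that preserve the integrals of $1$, $c_i$ and $c_i\xi_l$ for all $i,l$. They form a bounded polyhedron defined by $1+p(e+1)$ equations, so each vertex has at most $1+p(e+1)$ nonzero weights. Write the given weights as a convex combination of vertices, and choose a vertex at random with these probabilities. Doing so independently in all cubes defines $\hat w$.

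Fix $i$ and $L$. A cube on which $L$ does not change sign contributes no error. There are $O(N^{1-1/e})$ other cubes, and on them $|L|=O(N^{-1/e})$. Their errors are independent, have mean zero, and are $O(N^{-1-1/e})$. By Hoeffding's inequality, for $C$ large the stated bound fails with probability smaller than any prescribed negative power of $N$.

Take a union bound over $i$ and over an $N^{-2}$-net of the coefficients of $L$. Passing from the net to all $L$ costs $O(N^{-2})$, which is admissible since $\frac12+\frac3{2e}\le2$. ∎

## B. Proofs

### B.1. Proof of Proposition 3.2

Let $P=P_1+\dots+P_k$ and $\varepsilon=d_H(B,P)$.

For part 1 we may assume $\varepsilon<1$. The projection of $P$ onto a plane is a polygon with $N\le kr$ edges, lying between the discs of radii $1-\varepsilon$ and $1+\varepsilon$. Some edge subtends an angle of at least $2\pi/N$ at the origin, so $1-\varepsilon\le(1+\varepsilon)\cos(\pi/N)$. Hence $\varepsilon\ge\tan^2(\pi/2N)\ge N^{-2}$.

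For part 2, the polytope $\frac12(P+(-P))$ is also within $\varepsilon$ of $B$. If $P_i$ has at most three vertices, then $P_i+(-P_i)$ is a sum of at most three segments. ∎

### B.2. Proof of Lemma 4.1

Fix $y$ and let $\tau$ increase from $-\infty$. Initially the maximizing vertex is the lowest one, which is the origin.

The normal cone of a face of dimension at least two is spanned by at most $q-1$ of the $n_i$. Since $y$ is generic, the vertical line over $y$ misses all such cones. It meets the normal cone $\operatorname{cone}(n_I)$ of an edge exactly when $y\in\operatorname{cone}(m_I)$, and it then crosses at $\tau=u_I\cdot y$. At this crossing the maximizing vertex changes by $E_I$. Summing these changes gives (2). ∎

### B.3. Proof of Proposition 4.2

*Construction.* Put $j=q+1$. Choose a random basis $a=(a_1,\dots,a_j)$ of $\mathbb R^j$, with a smooth density compactly supported in the open set of bases whose vectors all have positive last coordinate. Let $a_1^*,\dots,a_j^*$ be the dual basis. Independently, choose i.i.d. numbers $\beta_0,\dots,\beta_j$ with a smooth density supported in $[1,2]$.

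For a permutation $\pi$, let $T_\pi$ be the simplex with vertices

$$p_i=a_{\pi(1)}+\dots+a_{\pi(i)},\qquad 0\le i\le j.$$

Its edges are sums of distinct basis vectors, so none is horizontal. With the convention $a^*_{\pi(0)}=a^*_{\pi(j+1)}=0$, the facet opposite $p_i$ has outer normal

$$g_i=a^*_{\pi(i+1)}-a^*_{\pi(i)} .$$

Set $n^\pi=(\beta_0g_0,\dots,\beta_jg_j)\in\mathcal U$. The simplex $T_\pi$ is defined by $\langle g_0,p\rangle\le1$ and $\langle g_i,p\rangle\le0$ for $i\ge1$. Since $\sum_ig_i=0$, it is a translate of $\theta\,T(n^\pi)$, where $\theta=(\sum_i\beta_i^{-1})^{-1}$. Define $\omega$ by

$$\int\omega(n)F(n)\,dn=\sum_\pi\mathbb E\bigl[\theta\,F(n^\pi)\bigr].$$

The linear dependence among the $n_i^\pi$ is unique up to scale and has coefficients $1/\beta_i$. So $(n^\pi,\beta_0)$ determines $\beta$, and then $a$, smoothly. Thus $(a,\beta)\mapsto(n^\pi,\beta_0)$ is a diffeomorphism between open subsets of $\mathbb R^{j^2+j+1}$. Changing variables and integrating out $\beta_0$ shows that $\omega\in C_c^\infty(\mathcal U)$.

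*Cancellation.* Given $I$ and $l\in I$, put $J=I\setminus l$. The complement of $J$ is a triple $i_1<i_2<i_3$ containing $l$. It determines the triangular face $\Delta=\operatorname{Conv}\{p_{i_1},p_{i_2},p_{i_3}\}$ of $T_\pi$. The vector $E=\theta E_I(n^\pi)$ is the upward vector of the side of $\Delta$ opposite $p_l$, and it does not depend on $\beta$. The left side of (3) is therefore the sum, over all $\pi$, all triangles $\Delta$ of $T_\pi$ and all sides of $\Delta$, of

$$\mathbb E\bigl[b(m_J)\operatorname{sgn}\det(m_J,m_l)\,\langle E,z\rangle_+\bigr]. \tag{5}$$

Since $b$ is alternating, (5) does not depend on the ordering of $J$.

Let $\pi'$ be obtained from $\pi$ by exchanging the adjacent blocks of positions $i_1+1,\dots,i_2$ and $i_2+1,\dots,i_3$. Then $T_{\pi'}$ has the face

$$\Delta'=\operatorname{Conv}\{p_{i_1},\;p_{i_1}+p_{i_3}-p_{i_2},\;p_{i_3}\},$$

which is a point reflection of $\Delta$. Match each side of $\Delta$ with its reflection. This defines an involution without fixed points on the terms (5). Matched terms have three properties.

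First, they have the same vector $E$.

Second, each $g_i$ with $i\in J$ involves two consecutive positions that remain consecutive after the exchange. So the facets containing $\Delta'$ have the same normals as those containing $\Delta$, up to order. As the $\beta_i$ are i.i.d., the two tuples $m_J$, suitably ordered, have the same conditional law given $a$.

Third, the restriction of $g_l$ to the plane of $\Delta$ is an outer normal of $\Delta$ at the chosen side. The point reflection reverses outer normals. So the corresponding normal of $T_{\pi'}$ is a negative multiple of $g_l$ modulo $\operatorname{span}(g_J)$. Projecting to $\mathbb R^q$ shows that the two determinants in (5) have opposite signs, whatever the values of the $\beta_i$.

Hence matched terms cancel. ∎

### B.4. Proof of Proposition 4.3

Let $y^*$ be a standard Gaussian vector in $\mathbb R^q$, and let $\gamma(m_I)=\Pr[y^*\in\operatorname{cone}(m_I)]$. This is a smooth positive function of the basis $m_I$. For $p\in(\mathbb R^q)^{q-1}$, define

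$$b_y(p)=\operatorname{sgn}\det(p,y)\cdot\Pr\bigl[\text{the segment }[y^*,y]\text{ meets }\operatorname{cone}(p)\bigr].$$

The function $b_y$ is alternating, and $|b_y|\le1$.

Suppose $y$ is generic for $m$. Almost surely, the segment from $y^*$ to $y$ avoids the faces of $\operatorname{cone}(m_I)$ of codimension at least two. If it crosses the facet $\operatorname{cone}(m_{I\setminus l})$, then it enters the cone when $y$ and $m_l$ lie on the same side of that facet, and it leaves otherwise. Counting entries and exits and taking expectations gives

$$\mathbf 1[y\in\operatorname{cone}(m_I)]=\gamma(m_I)+\sum_{l\in I}b_y(m_{I\setminus l})\operatorname{sgn}\det(m_{I\setminus l},m_l). \tag{6}$$

*Part 1.* A fixed $y\ne0$ is generic for almost every $m$. Insert (6) into (2) and integrate against $\omega$. The terms involving $b_y$ cancel by (3), leaving

$$H(z)=\sum_I\int\omega\,\gamma(m_I)\,c_I\,(\tau-u_I\cdot y)_+\,dn . \tag{7}$$

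This extends to $y=0$ by continuity. It has the required form, with $\kappa$ nonnegative, nonzero and compactly supported. Rescale $\omega$ so that $\kappa$ has mass one.

*Part 2.* We may assume that $R$ is a large integer and $|z|=1$. By continuity, we may also assume that $y$ is nonzero and generic for each of the finitely many grid points $m$ involved. Put

$$A_I(m)=\int\omega(m,s)\,\langle E_I,z\rangle_+\,ds .$$

Substituting $s_i=u\cdot m_i$ for $i\in I$ gives

$$A_I(m)=\iint\omega\,c_I\,|\det m_I|\;(\tau-u\cdot y)_+\,du\,ds_{I^c}.$$

The nonsmooth factor no longer involves $m$. So $A_I$ is smooth, and its derivatives are bounded uniformly in $z$. It is supported in a fixed compact set on which any $q$ of the $m_i$ are independent. In particular, $\operatorname{sgn}\det(m_{I\setminus l},m_l)\,A_I(m)$ is smooth with the same bounds.

By (2) and (6), the double integral in part 2 equals

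$$\sum_I\int\gamma(m_I)A_I(m)\,d_\delta m+\sum_I\sum_{l\in I}\int b_y(m_{I\setminus l})\operatorname{sgn}\det(m_{I\setminus l},m_l)\,A_I(m)\,d_\delta m .$$

By (4) and (7), the first sum is $H(z)+O(\delta^R)$.

In each term of the second sum, fix $m_{I\setminus l}=p$ and apply (4) to the three remaining vectors. The second sum becomes $\int b_y(p)\,G(p)\,d_\delta p+O(\delta^R)$, where

$$G(p)=\sum_I\sum_{l\in I}\int\operatorname{sgn}\det(p,m_l)\,A_I(m)\Big|_{m_{I\setminus l}=p}\;dm_l\,dm_{I^c}.$$

The function $G$ is continuous and compactly supported. Identity (3) says that $\int bG\,dp=0$ for every bounded alternating $b$. Taking $b$ to be the antisymmetrization $G^{\mathrm{alt}}$ gives $\int(G^{\mathrm{alt}})^2\,dp=0$. So $G^{\mathrm{alt}}$ vanishes everywhere, and in particular on the grid.

The grid is invariant under permutations of the vectors in $p$, and $b_y$ is alternating. Therefore

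$$\int b_y\,G\,d_\delta p=\int b_y\,G^{\mathrm{alt}}\,d_\delta p=0 .\qquad∎$$

### B.5. Proof of Theorem 5.1

Put $q=r-2$, so that $1\le q\le d$ and $e=d-q+1$. Fix a large integer $R$, and let $\sigma>0$ be small. Implied constants may depend on $d$, $\rho$ and $R$, but not on $\sigma$ or on the unit vector $z$.

We now write $z=(y,\tau)\in\mathbb R^d\times\mathbb R$, and split vectors of $\mathbb R^d$ as $y=(y',y'')\in\mathbb R^q\times\mathbb R^{d-q}$. Let $\kappa_\sigma$ be the image of $\kappa$ under $u\mapsto(\sigma u,0)\in\mathbb R^d$.

*Step 1: replacing segments by thin simplices.* Take a finite smooth partition of unity on $S^d$ whose members have compact support in open hemispheres. After a rotation, such a hemisphere is parametrized by $v\mapsto(-v,1)/\sqrt{1+|v|^2}$. A density $\varrho$ supported in it contributes

$$\int(\tau-v\cdot y)_+\,\mu(v)\,dv,\qquad \mu(v)=\varrho\cdot(1+|v|^2)^{-(d+2)/2},$$

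to (1).

Define an operator $S_\sigma$ on $C^\infty(S^d)$ as follows. Split a density by the partition of unity, replace each resulting $\mu$ by $\mu*\kappa_\sigma$, transfer back to the sphere, and add. By the mean value theorem,

$$\|(1-S_\sigma)\varrho\|_{C^l}\le C_l\,\sigma\,\|\varrho\|_{C^{l+1}}\qquad\text{for every }l.$$

Let $\tilde\rho=\sum_{i=0}^{R-1}(1-S_\sigma)^i\rho$. It is bounded in every $C^l$ uniformly in $\sigma$. Since $\tilde\rho=\rho+O(\sigma)$, it is positive for small $\sigma$. Moreover,

$$S_\sigma\tilde\rho=\rho-(1-S_\sigma)^R\rho=\rho+O(\sigma^R).$$

So up to an error $O(\sigma^R)$, the function $h_Z$ is a sum of boundedly many functions which, each in its own coordinates, have the form

$$F(z)=\int(\tau-v\cdot y)_+\,(\mu*\kappa_\sigma)(v)\,dv=\int\mu(v)\,H(\sigma y',\tau-v\cdot y)\,dv .$$

The second equality is part 1 of Proposition 4.3. Here $\mu\ge0$ is supported in a fixed ball, and its derivatives are bounded uniformly in $\sigma$. It suffices to approximate one such $F$.

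Let $T_\sigma(v,n)\subseteq\mathbb R^{d+1}$ be the image of $T(n)$ under the injective linear map

$$(p,\theta)\in\mathbb R^q\times\mathbb R\ \longmapsto\ \bigl((\sigma p,0)-\theta v,\;\theta\bigr).$$

It is a simplex with $r$ vertices, and its support function is $h_{T(n)}(\sigma y',\tau-v\cdot y)$. Hence

$$F(z)=\iint\mu(v)\,\omega(n)\,h_{T_\sigma(v,n)}(z)\,dn\,dv .$$

*Step 2: discretizing $m$.* By part 2 of Proposition 4.3, replacing $dm$ by $d_\sigma m$ changes $F$ by $O(\sigma^R)$.

All functions below are continuous in $z$, so we may assume that $y'$ is generic for every grid point $m$ involved. Fix such an $m$. By (2), $h_{T_\sigma(v,n)}(z)$ is the sum of the terms

$$c_I(m,s)\Bigl(\tau-v\cdot y-\sigma\sum_{i\in I}\lambda_is_i\Bigr)_+ \tag{8}$$

over those $I$ for which $y'=\sum_{i\in I}\lambda_im_i$ with all $\lambda_i>0$. Neither these sets $I$ nor the $\lambda_i$ depend on $v$ or $s$. Put $\Lambda=\sum_{i\in I}\lambda_i$. Since the $\lambda_i$ are positive and $\omega$ has compact support in $\mathcal U$,

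$$\lambda_i\le\Lambda,\qquad |y'|=O(\Lambda),\qquad \Lambda=O(1). \tag{9}$$

*Step 3: discretizing all but $e$ variables.* Write $s_i=t+s_i'$ with $s'_0=0$, so that increasing $t$ lifts all the normals at once. This change of variables has Jacobian one. Group the remaining variables as

$$\zeta=(v',s_1',\dots,s'_{q+1})\in\mathbb R^{2q+1},\qquad \xi=(t,v'')\in\mathbb R^e .$$

Fix $v''$ and one of the sets $I$ in (8). Put $W(t,\zeta)=\mu\,\omega\,c_I$, a smooth function with bounded support and bounded derivatives, and put

$$\ell(\zeta)=\frac{v'\cdot y'+\sigma\sum_{i\in I}\lambda_is_i'}{\sigma\Lambda}.$$

By (9), this linear function has gradient $O(1/\sigma)$. Multiply (8) by $\mu\omega$, integrate in $t$, and substitute $t^*=t+\ell(\zeta)$. The result is

$$\Phi(\zeta)=\int W\bigl(t^*-\ell(\zeta),\zeta\bigr)\,\bigl(\tau-v''\cdot y''-\sigma\Lambda t^*\bigr)_+\,dt^* .$$

The nonsmooth factor does not involve $\zeta$. It is bounded on the support of the first factor, which lies in a $t^*$-interval of bounded length. So $\Phi$ is smooth, is supported in a fixed ball, and has derivatives of order $R$ that are $O(\sigma^{-R})$.

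By (4), replacing $d\zeta$ by $d_{\sigma^2}\zeta$ costs $O(\sigma^{2R}\sigma^{-R})=O(\sigma^R)$. Summing over $I$ and integrating against $dv''\,d_\sigma m$, we obtain

$$F(z)=\iint\Bigl[\int\mu\,\omega\,h_{T_\sigma(v,n)}(z)\,d\xi\Bigr]\,d_{\sigma^2}\zeta\;d_\sigma m+O(\sigma^R). \tag{10}$$

The outer sums have total weight $O(1)$. They involve $O(\sigma^{-M})$ points $(m,\zeta)$, where $M=q(q+2)+2(2q+1)$ does not depend on $R$.

*Step 4: sampling.* For fixed $(m,\zeta)$, each term (8) has the form $c_I(\xi)L(\xi)_+$, where $L$ is affine with bounded coefficients. Apply Lemma A.1 with $w=\mu\omega$ and all the functions $c_I$. The resulting measure does not depend on $z$. It replaces the bracket in (10) by a nonnegative combination of the support functions of $O(N)$ simplices, with error $O(N^{-1/2-3/(2e)}\sqrt{\log N})$.

A positive multiple of a simplex is a simplex. We have therefore found a Minkowski sum of $O(N\sigma^{-M})$ simplices, each with $r$ vertices, whose distance from $Z$ is

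$$O\bigl(\sigma^R+N^{-\frac12-\frac3{2e}}\sqrt{\log N}\bigr).$$

Take $\sigma=N^{-2/R}$. Then $\sigma^R=N^{-2}$ is dominated by the second term, and the number of simplices is $O(N^{1+2M/R})$. For large $k$ we may thus take $N$ of order $k^{1/(1+2M/R)}$. Choosing $R$ large in terms of $\eta$ completes the proof. ∎

### B.6. Proof of Theorem 5.3

Give $S^d$ its uniform probability measure, and let

$$\mathcal C\varphi(u)=\int_{S^d}|\langle u,z\rangle|\,\varphi(z)\,dz$$

be the cosine transform. We use two classical facts (Groemer, 1996, Section 3.4; Bourgain et al., 1989).

- On spherical harmonics of even degree $l$, the operator $\mathcal C$ acts by a nonzero scalar whose absolute value has order $(1+l)^{-(d+3)/2}$.
- On a sphere of any dimension, the functions $|\langle u,\cdot\rangle|$ span a dense subspace of the even continuous functions.

Let $V_i$ be the subspace associated with $h_i$. The points of $S^d$ within distance $2\delta$ of $\bigcup_iV_i$ have measure $O(k\delta^{d+1-j})$. This is at most $1/2$ for $\delta=c\,k^{-1/(d+1-j)}$, with $c>0$ small.

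Mollify the indicator of the complementary set with a rotation-invariant kernel of radius $\delta$. We obtain an even smooth function $\psi$ that vanishes on every $V_i\cap S^d$ and satisfies

$$\int\psi\ge\tfrac12,\qquad \|\psi\|_{C^l}=O(\delta^{-l})\quad\text{for every }l .$$

Let $\varphi=\mathcal C^{-1}\psi$. Then $\int\varphi$ is bounded below by a positive constant. By the first fact and interpolation between Sobolev norms,

$$\|\varphi\|_{L^2}=O\bigl(\|\psi\|_{H^{(d+3)/2}}\bigr)=O\bigl(\delta^{-(d+3)/2}\bigr).$$

For every unit vector $u\in V_i$ we have $\int\varphi(z)\,|\langle u,z\rangle|\,dz=\psi(u)=0$. By the second fact applied in $V_i$, the function $h_i$ is a uniform limit on $S^d$ of linear combinations of these functions $|\langle u,\cdot\rangle|$. So $\int\varphi\,h_i=0$, and

$$\int\varphi=\int\varphi\,\Bigl(1-\sum_ih_i\Bigr)\le\|\varphi\|_{L^2}\,\max_{S^d}\Bigl|1-\sum_ih_i\Bigr| .$$

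This proves the first assertion.

For the second, take $h_i$ to be the support function of $\frac12(P_i+(-P_i))$. This polytope lies in a subspace of dimension $r-1$, and symmetrizing does not increase the distance to $B$. ∎

### B.7. Proof of Corollary 5.4

For part 1, write $\rho=(\rho+A)-A$ with $A>\max|\rho|$. Apply Theorem 5.1 to the two regular zonoids, and evaluate the support functions at $(x,1)$. If $\rho>0$, apply the theorem to $\rho$ directly.

For part 2, homogenize the network and use $a_+=\frac12(|a|+a)$. On the half-space $\tau\ge0$ the network becomes $g(z)+w\cdot y$, where $g$ is a linear combination of $k+1$ functions $|\langle u,z\rangle|$, one of which is $|\tau|$.

The hypothesis gives $|1-g(z)-w\cdot y|\le\varepsilon$ on the closed upper hemisphere. Comparing antipodal points of the equator shows that $|w|\le\varepsilon$. Hence $|1-g|\le2\varepsilon$ on the hemisphere, and on the whole sphere because $g$ is even. Theorem 5.3 with $j=1$ now gives the bound. ∎
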